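\documentclass[letterpaper, conference]{ieeeconf}
\usepackage{amsmath,amssymb,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\def\etal{\emph{et al.}}
\def\expt{\mathbb{E}}
\def\prob{\mathbb{P}}
\def\emax{\epsilon_c^{\max}}
\def\ebar{\bar\epsilon_c}
\newcommand\bit[1]{\textit{\textbf{#1}}}

\title{On the Regret of Cooperative UCB:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the logarithmic group regret bound for the cooperative UCB algorithm of Landgren, Srivastava, and Leonard. One exponential moment inequality is used twice: (i) integrated over its parameter, for the best arm, and (ii) at a single value of its parameter, for a suboptimal arm. No peeling is needed. The bound is false as originally printed, and we give two counterexamples. We prove a strengthening of the corrected bound, for the same algorithm, all of its parameter values, and the same additive constant.
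\end{abstract}

\section{Introduction}

Agents that face a common multiarmed bandit (MAB) problem can divide the cost of exploration by sharing what they learn. If they share by averaging over a graph, each estimate is a weighted sum of adaptively collected rewards, and the weights change at every step. Controlling such sums is the main task in analyzing the group.

For a single agent, Lai and Robbins~\cite{LR} showed that logarithmic regret is unavoidable, and Auer~\etal~\cite{ACF} attained it in finite time with an upper confidence bound (UCB) rule. Landgren, Srivastava, and Leonard~\cite{LSL} combined this rule with running consensus~\cite{BMM}. Their main result, \cite[Theorem~2]{LSL}, bounds the number of suboptimal selections by the group. Its proof computes a moment generating function by a recursion over the eigenmodes of the consensus matrix, and then applies the peeling argument of Garivier and Moulines~\cite[Theorem~18]{GM}. The journal version~\cite{LSL3} follows the same route for a variant introduced in~\cite{LSL2}. Mart\'inez-Rubio~\etal~\cite{MKR} obtained a simpler analysis by changing the algorithm, so that rewards are withheld until they are well mixed. Zhu~\etal~\cite{Zhu} designed other algorithms that need no global information.

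Here we keep the algorithm of~\cite{LSL}. Our main tool is the method of mixtures of Robbins and Siegmund~\cite{RS}. The closest use of it that we know is by de~la~Pe\~na, Klass, and Lai~\cite[Lemma~3.2]{PKL}, who mix against a density close to $1/\theta$ and retain a window near the maximizer. We make three contributions.

First, we derive the estimator deviation bound from one spectral identity and one integral. This replaces the modal recursion, the peeling, two monotonicity arguments, and a Taylor estimate in~\cite{LSL}.

Second, we deduce a regret bound whose leading coefficient does not depend on the graph.

Third, we show that \cite[Theorem~2]{LSL} cannot be proved as printed. A factor $1/G(\eta)$ is missing, and an average over agents stands where the argument requires a maximum. Each slip alone makes the statement false. Our bound implies the corrected statement in all cases, and the printed one under explicit conditions.

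Section~\ref{sec:back} fixes the model and the statement to be proved. Sections~\ref{sec:est} and~\ref{sec:dec} contain the whole proof. Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:final} concludes.

\section{Background}\label{sec:back}

\subsection{The Cooperative MAB Problem}

There are $M$ agents and $N\ge2$ arms. At time $t$, agent $k$ selects an arm using past observations. We set $\xi_i^k(t)=1$ if it selects arm $i$, and $\xi_i^k(t)=0$ otherwise. The selected arm pays $r_i^k(t)\sim\mathcal N(m_i,\sigma^2)$, where $\sigma$ is known and all rewards are independent. Let $i^*$ be a best arm, let $\Delta_i=m_{i^*}-m_i$, and put
\[
n_i^k(t)=\sum_{\tau=1}^t\xi_i^k(\tau),\qquad
n_i^{\text{cent}}(t)=\frac1M\sum_{k=1}^M n_i^k(t).
\]
The group regret at horizon $T$ is $\sum_i\Delta_i\sum_k\expt[n_i^k(T)]$.

\subsection{Discrete-Time Consensus}

The agents are the nodes of a connected undirected graph with Laplacian $L$ and maximum degree $d_{\max}$. For $\kappa\in(0,1]$, the matrix $P=I-\kappa L/d_{\max}$ is symmetric and stochastic. As in~\cite{LSL}, its eigenvalues are assumed to satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_M>-1$. Let $\mathbf u_p=(u_p^j)_j$ be orthonormal eigenvectors, with $\mathbf u_1=\mathbf 1/\sqrt M$.

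Put $\nu_{pq}=\sum_j\max\{u_p^ju_q^j,0\}$. Since $\mathbf u_p^\top\mathbf u_q\ge0$, the positive products outweigh the negative ones. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:nu}
\Big|\sum_j u_p^ju_q^j\xi^j\Big|\le\nu_{pq}\le1
\quad\text{for all }\xi\in\{0,1\}^M.
\end{equation}
The graph constants of~\cite{LSL} are\footnote{In~\cite{LSL} the indicators defining $\nu^{\pm\text{sum}}$ are printed with the agent index in place of the summation index. We use the summation index, which for $P=I-L/4$ reproduces the values $2.31,2.31,0,5.43$ of \cite[Example~1]{LSL}. By orthonormality, the three cases defining $a_{pq}(k)$ there all reduce to $\nu_{pq}|u_p^ku_q^k|$. The counterexamples of Section~\ref{sec:ex} have the same graph estimates under either reading.}
\begin{gather*}
\epsilon_n=\sqrt M\sum_{q=2}^M\frac{|\lambda_q|}{1-|\lambda_q|},\qquad
\epsilon_c^k=\sum_{p=1}^M\beta_p^k,\\
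\text{where}\quad
\beta_p^k=M\sum_{q=2}^M\frac{|\lambda_p\lambda_q|}{1-|\lambda_p\lambda_q|}\,\nu_{pq}|u_p^ku_q^k|.
\end{gather*}
We write $\ebar$ and $\emax$ for the average and the maximum of $\epsilon_c^k$ over the agents.

\subsection{The Regret Bound}

The algorithm has parameters $\gamma>1$ and $\eta\in(0,4)$. Let $G=G(\eta)=1-\eta^2/16$, and for a suboptimal arm $i$ define
\[
B(c,\epsilon)=\max\Big\{M,\Big\lceil M\epsilon_n+\frac{c\sigma^2(1+\epsilon)\ln T}{\Delta_i^2}\Big\rceil\Big\}+K,
\]
\[
K=\frac{2M}{\ln(1+\eta)}\Big(\frac1{(\gamma-1)^2}+\frac{\ln((1+\epsilon_n)(1+\eta))}{\gamma-1}+2\Big).
\]
Theorem~2 of~\cite{LSL} asserts that
\begin{equation}\label{eq:printed}
\textstyle\sum_k\expt[n_i^k(T)]\le B(8\gamma,\ebar).
\end{equation}
Its proof uses a sample size beyond which every agent's confidence radius is at most $\Delta_i/2$. The squared radius contains a factor $1/G$, and the sample size must suffice for the worst placed agent. The corrected statement is therefore
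\begin{equation}\label{eq:corrected}
\textstyle\sum_k\expt[n_i^k(T)]\le B(8\gamma/G,\emax).
\end{equation}

\section{Cooperative Estimation of Mean Rewards}\label{sec:est}

In this section we recall the estimator and bound its deviations. We assume only that each agent samples each arm once, in any order, during the first $N$ rounds.

\subsection{Cooperative Estimation Algorithm}

Starting from zero, the agents update the vectors
\begin{align*}
\hat{\mathbf n}_i(t)&=P\big(\hat{\mathbf n}_i(t-1)+\boldsymbol\xi_i(t)\big),\\
\hat{\mathbf s}_i(t)&=P\big(\hat{\mathbf s}_i(t-1)+\mathbf r_i(t)\circ\boldsymbol\xi_i(t)\big),
\end{align*}
where $\circ$ is the entrywise product. Agent $k$ estimates $m_i$ by $\hat\mu_i^k(t)=\hat s_i^k(t)/\hat n_i^k(t)$. For a given arm $i$, agent $k$, and time $t$, we abbreviate
\[
\hat n=\hat n_i^k(t),\quad Z=\hat s_i^k(t)-m_i\hat n,\quad
v=\frac{\sigma^2}{M}(\hat n+\epsilon_c^k).
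\]

\subsection{Analysis of the Cooperative Estimation Algorithm}

The spectral step below merges the two calculations of \cite[Proposition~1]{LSL} into one.

\begin{proposition}[\bit{Counts and Exponential Moments}]\label{prop:est}
For every arm, agent, and time,
\begin{gather}
|\hat n-n_i^{\text{cent}}(t)|\le\min\{\epsilon_n,\epsilon_c^k\},\label{eq:count}\\
\expt\big[e^{\theta Z-\theta^2v/2}\big]\le1\quad\text{for all }\theta\in\mathbb R.\label{eq:mgf}
\end{gather}
\end{proposition}
\begin{proof}
For $1\le\tau\le t$ write $s=t-\tau+1$, and let $w_{\tau j}=(P^s)_{kj}=\sum_p\lambda_p^su_p^ku_p^j$. The term $p=1$ equals $1/M$. Unrolling the updates gives
\[
\hat n=\sum_{\tau,j}w_{\tau j}\xi_i^j(\tau),\quad
Z=\sum_{\tau,j}w_{\tau j}\xi_i^j(\tau)\big(r_i^j(\tau)-m_i\big).
\]
Put $V=\sum_{\tau,j}w_{\tau j}^2\xi_i^j(\tau)$ and
\begin{align*}
X_p&=M\sum_{\tau,j}\lambda_p^su_p^ku_p^j\Big(w_{\tau j}-\frac1M\Big)\xi_i^j(\tau)\\
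&=M\sum_{q\ge2}\sum_\tau(\lambda_p\lambda_q)^su_p^ku_q^k\sum_ju_p^ju_q^j\xi_i^j(\tau).
\end{align*}
The first line shows that $X_1=\hat n-n_i^{\text{cent}}(t)$ and $\sum_pX_p=MV-\hat n$. The second line and~\eqref{eq:nu} show that $|X_p|\le\beta_p^k$. Since $\beta_1^k\le\min\{\epsilon_n,\epsilon_c^k\}$, we obtain~\eqref{eq:count}. Summing over $p$, we obtain $\sigma^2V\le v$.

With $t$ fixed, the weights are constants, and $e^{\theta Z-\theta^2\sigma^2V/2}$ is the product over $\tau\le t$ of
\[
\exp\sum_j\xi_i^j(\tau)\Big(\theta w_{\tau j}\big(r_i^j(\tau)-m_i\big)-\tfrac12\theta^2\sigma^2w_{\tau j}^2\Big).
\]
Given the past and the selections at time $\tau$, this factor has mean one. Hence so does the product, and~\eqref{eq:mgf} follows.
\end{proof}

\begin{theorem}[\bit{Deviation of the Estimator}]\label{thm:dev}
For $t\ge N$, $\delta>0$, $\eta\in(0,4)$, and either choice of sign,
\[
\prob\big(\pm Z>\delta\sqrt v\,\big)\le\Big(1+\frac{\ln(t+\epsilon_n)}{\eta}\Big)e^{-G\delta^2/2}.
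\]
\end{theorem}
\begin{proof}
Since~\eqref{eq:mgf} also holds for $-Z$, it suffices to treat $\mathcal E=\{Z>\delta\sqrt v\}$. Let $\beta=\min\{\epsilon_n,\epsilon_c^k\}$. We have $\hat n\ge1-\beta$ by~\eqref{eq:count}, and $\hat n\le t$ because $P$ is stochastic. Thus $v_0\le v\le(t+\epsilon_n)v_0$, where $v_0=\sigma^2(1+\epsilon_c^k-\beta)/M$.

On $\mathcal E$, every $\theta=(1+y)\delta/\sqrt v$ with $|y|\le\eta/4$ satisfies
\begin{equation}\label{eq:window}
\theta Z-\tfrac12\theta^2v>\tfrac12\delta^2(1-y^2)\ge\tfrac12G\delta^2.
\end{equation}
These $\theta$ form a random interval, but its measure under $d\theta/\theta$ is always $h=\ln\frac{4+\eta}{4-\eta}\ge\eta/2$. By the bounds on $v$, it lies in a deterministic interval $J$ of measure $h+\frac12\ln(t+\epsilon_n)$. Integrating~\eqref{eq:mgf} over $J$ gives
\[
h\,e^{G\delta^2/2}\,\prob(\mathcal E)\le\expt\int_Je^{\theta Z-\theta^2v/2}\,\frac{d\theta}{\theta}\le h+\tfrac12\ln(t+\epsilon_n).
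\]
Dividing by $h\,e^{G\delta^2/2}$ finishes the proof.
\end{proof}

\begin{remark}[\bit{The Original Prefactor}]
The exact form of \cite[Theorem~1]{LSL} is not needed below, but it also follows for these $t$ and $\eta$. The random interval always contains one of the points $e^{gh}\min J$, where $1\le g\le D=\lceil\ln(t+\epsilon_n)/(2h)\rceil$. Summing~\eqref{eq:mgf} over these points and using~\eqref{eq:window} gives $\prob(\mathcal E)<De^{-G\delta^2/2}$, and $D\le\lceil\ln(t+\epsilon_n)/\ln(1+\eta)\rceil$.
\end{remark}

\section{Cooperative Decision-Making}\label{sec:dec}

In this section we recall the selection rule and bound its regret.

\subsection{Cooperative UCB Algorithm}

After the $N$ initial rounds, agent $k$ selects at time $t+1$ an arm that maximizes $Q_i^k(t)=\hat\mu_i^k(t)+C_i^k(t)$. In our notation the confidence radius of~\cite{LSL} is
\begin{equation}\label{eq:C}
C_i^k(t)=\frac{\rho\sqrt{2v\ln t}}{\hat n},\qquad \rho=\sqrt{\gamma/G}.
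\end{equation}
Ties are broken arbitrarily, and $Q_i^k(t)=+\infty$ if $\hat n=0$.

\subsection{Regret Analysis of the Cooperative UCB Algorithm}

We compare both indices with $m_{i^*}$, as Garivier and Capp\'e~\cite{GC} do for one agent. The threshold is the root of a quadratic, as in~\cite{LSL2}. Bounding a ratio with one value of $\theta$ is a standard device; see~\cite{P99}.

\begin{theorem}[\bit{Regret of Cooperative UCB}]\label{thm:regret}
Let $\gamma>1$, $\eta\in(0,4)$, $T\ge1$, and $\Delta_i>0$. Put
\[
c_*=2(1+\rho)^2,\qquad \ell=\frac{c_*\sigma^2\ln T}{M\Delta_i^2}.
\]
Then
\[
\sum_{k=1}^M\expt[n_i^k(T)]\le M\big(\epsilon_n+\ell+\emax\min\{1,\ell\}\big)+K.
\]
\end{theorem}
\begin{proof}
If $T\le N$, the left side is at most $M\le K$. So let $T>N$, and let $x$ be the positive root of $x^2=\ell(x+\emax)$.

Set aside the selections of arm $i$ made during initialization, and those made at times $t+1$ with $n_i^{\text{cent}}(t)\le x+\epsilon_n$. A round adds at most $M$ selections, so together they number at most $M(x+\epsilon_n+1)$. At any other selection of $i$, by agent $k$ at time $t+1$, we have $Q_i^k(t)\ge Q_{i^*}^k(t)$ and, by~\eqref{eq:count}, $\hat n_i^k(t)>x$. Hence one of the following holds:
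\begin{align}
&Q_{i^*}^k(t)<m_{i^*},\label{eq:best}\\
&Q_i^k(t)\ge m_{i^*}\quad\text{and}\quad\hat n_i^k(t)>x.\label{eq:sub}
\end{align}

Event~\eqref{eq:best} implies $-Z>\rho\sqrt{2v\ln t}$ for arm $i^*$. By Theorem~\ref{thm:dev}, its probability is at most
\[
\pi_t=\Big(1+\frac{\ln(t+\epsilon_n)}{\eta}\Big)t^{-\gamma}.
\]

For event~\eqref{eq:sub}, put $a=\Delta_i/(1+\rho)$. Since $\hat n>x$,
\[
2v\ln T=a^2\ell(\hat n+\epsilon_c^k)\le a^2\hat n\,\ell\Big(1+\frac{\emax}{x}\Big)=a^2\hat nx.
\]
Thus $C_i^k(t)\le\rho a$, and $Q_i^k(t)\ge m_{i^*}$ forces $Z\ge a\hat n$. At the deterministic value $\theta=2\ln T/(ax)$ we then have
\[
\theta Z-\tfrac12\theta^2v\ge\frac{2\hat n\ln T}{x}-\frac{\hat n\ln T}{x}\ge\ln T.
\]
By~\eqref{eq:mgf} and Markov's inequality, \eqref{eq:sub} has probability at most $1/T$. Summing over $k$ and $N\le t<T$ gives
\begin{equation}\label{eq:main}
\sum_k\expt[n_i^k(T)]\le M\Big(x+\epsilon_n+2+\sum_{t\ge2}\pi_t\Big).
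\end{equation}

It remains to compare constants. The number $y=x-\ell\ge0$ satisfies $y(y+\ell)=\ell\emax$. Hence $y\le\emax$ and $y-\frac14\le y^2\le\ell\emax$, so that
\[
x\le\ell+\emax\min\{1,\ell\}+\tfrac14.
\]
Next, $\ln(t+\epsilon_n)\le\ln t+\ln(1+\epsilon_n)$. On $[1,\infty)$ the function $t^{-\gamma}\ln t$ is unimodal, is at most $1/e$, and has integral $(\gamma-1)^{-2}$. Using also $\ln(1+\eta)\le\min\{\eta,\ln5\}$, we get
\begin{align*}
\sum_{t\ge2}\pi_t&\le\frac1{\gamma-1}+\frac1\eta\Big(\frac{\ln(1+\epsilon_n)}{\gamma-1}+\frac1{(\gamma-1)^2}+\frac1e\Big)\\
&\le\frac KM-\frac{4-1/e}{\ln(1+\eta)}\le\frac KM-\frac94.
\end{align*}
Substituting both estimates in~\eqref{eq:main} proves the theorem.
\end{proof}

\begin{corollary}[\bit{Comparison with the Original Bound}]\label{cor}
In the setting of Theorem~\ref{thm:regret}:

(i) The corrected bound~\eqref{eq:corrected} always holds.

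(ii) The average may be kept at a cost independent of $T$:
\[
\textstyle\sum_k\expt[n_i^k(T)]\le B(c_*,\ebar)+M(\emax-\ebar).
\]
The last term may be dropped once $\ell\ge M$.

(iii) If $\gamma^{-1/2}+G^{-1/2}\le2$, the printed bound~\eqref{eq:printed} holds whenever $\ell\ge M$ or all $\epsilon_c^k$ are equal.
\end{corollary}
\begin{proof}
For (i), $\rho>1$ gives $c_*<8\gamma/G$. For (ii), $\emax\min\{1,\ell\}\le\ell\ebar+(\emax-\ebar)$, and if $\ell\ge M$ then $\emax\le M\ebar\le\ell\ebar$. The hypothesis of (iii) says that $c_*\le8\gamma$, so (iii) follows from (ii).
\end{proof}

\section{Illustrations: The Corrections Are Needed}\label{sec:ex}

This section shows that~\eqref{eq:printed} is false. Nothing above depends on it.

Fix $P$, $\gamma$, $\eta$, and $b>0$. Take two arms with $m_1=1$ and $m_2=0$, initialized in the same order by all agents, so that $\hat n\ge1$ afterwards. For each horizon $T$, choose $\sigma$ so that $2\gamma\sigma^2\ln T=MGb$. Then
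\begin{align}
B(8\gamma,\ebar)&\le M\big(1+\epsilon_n+4Gb(1+\ebar)\big)+K,\label{eq:B1}\\
B(8\gamma/G,\ebar)&\le M\big(1+\epsilon_n+4b(1+\ebar)\big)+K,\label{eq:B2}
\end{align}
and the right sides do not depend on $T$.

\begin{proposition}[\bit{Forced Exploration}]\label{prop:lower}
For these instances,
\[
\liminf_{T\to\infty}\sum_k\expt[n_2^k(T)]\ge M\big(\max\{b,\sqrt{b\,\emax}\}-\epsilon_n\big).
\]
\end{proposition}
\begin{proof}
Choose $k$ with $\epsilon_c^k=\emax$ and fix $0<z<\max\{b,\sqrt{b\,\emax}\}$, so that $b(z+\epsilon_c^k)/z^2>1$. It suffices to show that $\mathcal A=\{n_2^{\text{cent}}(T)\le z-\epsilon_n\}$ has probability tending to zero.

Let $T/2\le t<T$. On $\mathcal A$, \eqref{eq:count} gives $\hat n_2^k(t)\le z$, and so $\hat n_1^k(t)=t-\hat n_2^k(t)\ge t-z$. By~\eqref{eq:C},
\[
C_i^k(t)^2=b\,\frac{\hat n+\epsilon_c^k}{\hat n^2}\,\frac{\ln t}{\ln T}.
\]
Hence there is a fixed $\alpha\in(0,1)$ such that, on $\mathcal A$ and for all large $T$,
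\[
(1-\alpha)C_2^k(t)>1+(1+\alpha)C_1^k(t).
\]
By Theorem~\ref{thm:dev}, $|\hat\mu_i^k(t)-m_i|\le\alpha C_i^k(t)$ for both arms, outside an event of probability $O(T^{-\alpha^2\gamma}\ln T)$. When these inequalities and $\mathcal A$ hold, agent $k$ selects arm~2 at time $t+1$. Summing over $t$,
\[
\lfloor T/2\rfloor\big(\prob(\mathcal A)-o(1)\big)\le\expt[\mathds 1_{\mathcal A}\,n_2^k(T)]\le Mz.
\]
Therefore $\prob(\mathcal A)\to0$.
\end{proof}

\begin{example}[\bit{The Factor $1/G$}]
Take two adjacent agents and $\kappa=1/2$. Then $\lambda_2=0$, so $\epsilon_n=\emax=0$. Proposition~\ref{prop:lower} gives the lower bound $2b$, while~\eqref{eq:B1} gives $B(8\gamma,\ebar)\le8Gb+2+K$. If $\eta>2\sqrt3$, then $G<1/4$, and~\eqref{eq:printed} fails for large $b$ and $T$.
\end{example}

\begin{example}[\bit{The Average over Agents}]
Fix any $\gamma>1$ and $\eta\in(0,4)$. Let $M\ge6$ be even, delete $r=M/2-1$ edges at node~1 from the complete graph, and take $\kappa=(M-1)/M$. Then $P=(\mathbf 1\mathbf 1^\top+L')/M$, where $L'$ is the Laplacian of the deleted star.

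The nonzero eigenvalues of $L'$ are $r+1$, with eigenvector $(r,-1,\dots,-1,0,\dots,0)$, and $1$, with multiplicity $r-1$. So all $\lambda_q$ are nonnegative, and
\[
\lambda_2=\frac12,\qquad\sum_{q\ge2}\lambda_q<1,\qquad(u_2^1)^2=1-\frac2M.
\]
It follows that $\epsilon_n\le2\sqrt M$. Since $\nu_{pq}\le1$ and $\sum_k|u_p^ku_q^k|\le1$,
\[
\ebar\le2\sum_{p\ge1}\sum_{q\ge2}\lambda_p\lambda_q\le4.
\]
On the other hand, the term $p=q=2$ alone gives $\epsilon_c^1\ge(M-2)/3$.

Take $b=\sqrt M$. The lower bound of Proposition~\ref{prop:lower} is at least $(1-o(1))M^{7/4}/\sqrt3$. Since $K=O(M\ln M)$, the right side of~\eqref{eq:B2} is $O(M^{3/2})$. Thus, for large $M$ and then large $T$, \eqref{eq:printed} fails even after the factor $1/G$ is restored. The cause is that agent~1 keeps exploring until its own radius is small, however well placed the other agents are.
\end{example}

\section{Final Remarks}\label{sec:final}

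The regret analysis of cooperative UCB needs only the two facts~\eqref{eq:count} and~\eqref{eq:mgf}. The constant $1-\eta^2/16$, which comes from a Taylor estimate in the peeling proof, appears in~\eqref{eq:window} as the value of a parabola at the edge of an interval. Gaussianity enters only through an upper bound on a moment generating function, so Theorems~\ref{thm:dev} and~\ref{thm:regret} hold unchanged for sub-Gaussian rewards with variance proxy $\sigma^2$.

We have not determined every case in which the printed bound~\eqref{eq:printed} happens to hold. Corollary~\ref{cor} gives sufficient conditions, and Section~\ref{sec:ex} shows that some restriction is needed for every choice of $\gamma$ and $\eta$.

\begin{thebibliography}{99}
\bibitem{ACF} P.~Auer, N.~Cesa-Bianchi, and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47(2):235--256, 2002.

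\bibitem{BMM} P.~Braca, S.~Marano, and V.~Matta. Enforcing consensus while monitoring the environment in wireless sensor networks. \emph{IEEE Transactions on Signal Processing}, 56(7):3375--3380, 2008.

\bibitem{P99} V.~H. de~la~Pe\~na. A general class of exponential inequalities for martingales and ratios. \emph{Annals of Probability}, 27(1):537--564, 1999.

\bibitem{PKL} V.~H. de~la~Pe\~na, M.~J. Klass, and T.~L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability}, 32(3A):1902--1933, 2004.

\bibitem{GC} A.~Garivier and O.~Capp\'e. The KL-UCB algorithm for bounded stochastic bandits and beyond. In \emph{Conference on Learning Theory}, 2011.

\bibitem{GM} A.~Garivier and E.~Moulines. On upper-confidence bound policies for non-stationary bandit problems. arXiv:0805.3415, 2008.

\bibitem{LR} T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.

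\bibitem{LSL} P.~Landgren, V.~Srivastava, and N.~E. Leonard. On distributed cooperative decision-making in multiarmed bandits. In \emph{European Control Conference}, 2016. Statements are cited from the revised version, arXiv:1512.06888.

\bibitem{LSL2} P.~Landgren, V.~Srivastava, and N.~E. Leonard. Distributed cooperative decision-making in multiarmed bandits: Frequentist and Bayesian algorithms. arXiv:1606.00911, 2016.

\bibitem{LSL3} P.~Landgren, V.~Srivastava, and N.~E. Leonard. Distributed cooperative decision making in multi-agent multi-armed bandits. \emph{Automatica}, 125:109445, 2021.

\bibitem{MKR} D.~Mart\'inez-Rubio, V.~Kanade, and P.~Rebeschini. Decentralized cooperative stochastic bandits. In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1810.04468.

\bibitem{RS} H.~Robbins and D.~Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. \emph{Annals of Mathematical Statistics}, 41(5):1410--1429, 1970.

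\bibitem{Zhu} J.~Zhu, E.~Mulle, C.~S. Smith, A.~Koppel, and J.~Liu. Decentralized upper confidence bound algorithms for homogeneous multi-agent multi-armed bandits. arXiv:2111.10933.
\end{thebibliography}

\end{document}
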